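# Fundamental Limits of Deep Neural Networks with Few Linear Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the approximation power of deep ReLU networks depends on the number of linear regions they may form. For every compact function class in $L^2((0,1)^d)$, restricting the density of linear regions of an $M$-weight network to $M^\kappa$ changes the effective best $M$-weight approximation rate from $\gamma$ to exactly $\min\{\gamma,\kappa\lambda\}$, where $\lambda$ is an explicit smoothness exponent of the class. For Besov and Fourier–Lebesgue balls and $\kappa\ge1$, the same formula holds when every switch of every hidden neuron is counted. For very deep networks we find a new capacity bound in terms of these switches. It yields, up to logarithmic factors, the optimal error on Hölder and Sobolev balls jointly in connectivity, depth, number of activation regions, and switching volume. Under the linear growth law observed in trained networks, the best rate for smoothness $s$ is $\min\{(2-1/d)s/d,\,2\}$.

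## I. Introduction

A ReLU network realizes a piecewise linear function, and the number of its linear regions can grow exponentially with depth [3], [4]. Much of deep network approximation theory rests on this fact. Sawtooth networks approximate the multiplication operation efficiently [5], and multiplication gives access to polynomials, wavelets, and sinusoids.

Extending [2], Elbrächter, Perekrestenko, Grohs, and Bölcskei [1] followed this route to prove Kolmogorov–Donoho optimality. For a wide range of function classes, networks with $M$ weights and polylogarithmic depth attain the rate dictated by metric entropy. For smoothness $s$ in dimension $d$ this rate is $s/d$. Very deep networks with high-precision weights even attain $2s/d$ [6]–[9].

The networks met in practice look different. Hanin and Rolnick [10], [11] showed that at initialization the density of linear regions along a line is proportional to the number of neurons, and that the number of activation regions is at most of the order of its $d$-th power. In their experiments these laws persist during training; see also [12]. In view of this, [1, Sec. III] poses a "major open problem" with two parts: to understand how the number of regions grows in trained networks, and to quantify what slow growth does to the fundamental limits of approximation. The present paper addresses the second part.

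Our first result applies to every compact function class $\mathcal C$. If the density of linear regions is limited to $M^\kappa$, the effective approximation rate becomes
$$\min\{\gamma^{*,\mathrm{eff}}_{\mathcal N}(\mathcal C),\ \kappa\lambda(\mathcal C)\}. \tag{1}$$
Here $\gamma^{*,\mathrm{eff}}_{\mathcal N}$ is the rate studied in [1], and $\lambda$ is defined through second differences. Thus connectivity and linear regions never have to be traded against each other. Formula (1) concerns the regions of the realized function. For Besov and Fourier–Lebesgue balls and $\kappa\ge1$, it remains valid when the switches of all hidden neurons are counted, whether or not they affect the output. In particular, optimality on Besov balls survives linear growth exactly when $s\le 2d$.

For very deep networks, hidden switches cause an obstruction of a new kind. With $M$ arbitrary real weights, depth $L$, at most $R$ activation regions, and switching volume $T$, the optimal error on Hölder and Sobolev balls is
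$$(ML)^{-s/d}+\min\{R^{1/d},T\}^{-\min\{s,2\}}+\big(M^{1-1/d}\,T\big)^{-s/d} \tag{2}$$
up to logarithmic factors. The first term is the known unconstrained error, and the second is the classical limit of piecewise linear approximation. The third term is new. Under linear growth it lowers the exponent $2s/d$ to $(2-1/d)s/d$.

As in [1], no constraint is placed on the learning algorithm, and we make no claim about which networks training produces.

*Outline of the paper.* Section II introduces three ways of counting regions and two basic constructions. Section III shows how to remove superfluous regions from an arbitrary network, and Section IV derives (1). Section V treats hidden switches. Sections VI and VII prove the upper and the lower bound in (2).

*Notation.* We write $\Omega=(0,1)^d$, $\|\cdot\|=\|\cdot\|_{L^2(\Omega)}$, $\rho(y)=\max\{0,y\}$, and $D_a(y)=\operatorname{dist}(y,a\mathbb Z)$. The $(d-1)$-dimensional Hausdorff measure is $\mathcal H^{d-1}$, and $\operatorname{Ham}$ is Hamming distance. For $h\in\mathbb R^d$, let
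$$\Delta_h^2f(x)=f(x+h)-2f(x)+f(x-h),\qquad \Omega_h=\{x: x\pm h\in\Omega\}.$$
Given a smoothness $s>0$, we put $\sigma=\min\{s,2\}$. Logarithms are to base 2, and $\tilde O$ hides powers of $\log M$. Constants $c,C$ may depend on $d$ and on the fixed class and exponents, and may change between occurrences.

## II. Setup and Basic Calculus of Linear Regions

A network $\Phi\in\mathcal N_{d,d'}$ is a composition $W_L\circ\rho\circ\dots\circ\rho\circ W_1$ with affine maps $W_i(x)=A_ix+b_i$. As in [1], $\mathcal M(\Phi)$ is its number of nonzero weights, $\mathcal L(\Phi)=L$ its depth, and $\mathcal B(\Phi)$ its largest weight magnitude. Hidden neurons without outgoing edges can be deleted, so we may assume that there are at most $\mathcal M(\Phi)$ hidden neurons and that $\mathcal L(\Phi)\le\mathcal M(\Phi)+1$.

A hidden neuron $\nu$ is *active* at $x$ if its preactivation $z_\nu(x)$ is positive. The *activation pattern* at $x$ lists the states of all hidden neurons. Each pattern is taken on a convex set, and $\Phi$ is affine on that set.

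**Definition II.1.** For a continuous piecewise linear function $g$, the *density of linear regions* $\mathcal K(g)$ is the $\mathcal H^{d-1}$-measure of the set of points of $\Omega$ near which $g$ is not affine. For a network $\Phi$, the *number of activation regions* $\mathcal R(\Phi)$ counts the patterns taken on subsets of $\Omega$ of positive measure. The *switching volume* is
$$\mathcal T(\Phi)=\sum_\nu\mathcal H^{d-1}\big(\Omega\cap\partial\{z_\nu>0\}\big).$$

Clearly $\mathcal K\le\mathcal T$. For $d=1$, the number of linear regions is $\mathcal K+1$. In general $\mathcal K$ is the quantity studied in [10], and $\mathcal T$ measures the neuron transitions of [13], averaged over lines.

By *linear growth* we mean $\mathcal K\le M$ or, more stringently, $\mathcal T\le M$. Stating these budgets in terms of the number of neurons gives the same rates, since $M$ constant neurons can be added at the cost of $O(M)$ weights.

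If $S$ is a measurable subset of finitely many hyperplanes, Fubini's theorem gives
$$\big|\{x:[x,x+h]\cap S\neq\emptyset\}\big|\le|h|\,\mathcal H^{d-1}(S). \tag{3}$$

Networks are composed, parallelized, and added as in [1, Sec. II], with one change. When switches are counted, a bounded signal $y$ is forwarded as $\rho(y+c)-c$ with $c>\sup|y|$. Such a neuron never switches.

The first construction allows a network to pass from one discrete input to another without visiting the linear regions in between.

**Lemma II.2.** *For every network $G$ there is a network $G^\circ$ of the same depth, with $\mathcal M(G^\circ)\le\mathcal M(G)+\mathcal L(G)$ and $\mathcal B(G^\circ)\le\max\{1,\mathcal B(G)\}$, such that*
$$G^\circ(uy,u)=u\,G(y)\qquad\text{for all }y\text{ and all }u\ge0.$$
*On this input, every preactivation of $G^\circ$ equals $u$ or $u\,z_\nu(y)$ for a neuron $\nu$ of $G$.*

*Proof.* Replace each bias $b_i$ by $ub_i$, pass $u=\rho(u)$ along, and use the positive homogeneity of $\rho$. ∎

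We call $u$ the *carrier* of the signal $uy$. If $u(x)$ is continuous and $y(x)$ is locally constant on $\{u>0\}$, then each neuron of $G^\circ$ is active on a union of components of $\{u>0\}$. The next lemma produces such signals.

**Lemma II.3.** *Let $j\in\mathbb N_0$ and $A\ge1$, and write $\lfloor y\rfloor=\sum_i\beta_i(y)2^i$ in binary. There is a network with $O(j+1)$ layers and $O((j+1)^2)$ weights of magnitude $O(A2^j)$ whose last hidden layer outputs $(u\beta_i(y))_{i<j}$ on every input $(y,u)$ with*
$$0\le y\le2^j,\qquad 0\le u\le AD_1(y).$$
*The states of its other neurons depend on $y$ only and change only on $\frac12\mathbb Z$. The function $D_1$ is realized on $[0,2^j]$, within the same bounds, by neurons of this latter kind.*

*Proof.* We have $D_a(y)=|y|$ for $|y|\le a/2$, and
$$D_{a/2}=D_a-2\rho(D_a-a/4).$$
Starting from $a=2^{j+1}$, at most $j+1$ such folds produce $D_1$ and each of the functions
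$$\phi_i(y)=2^{i-1}-D_{2^{i+1}}(y-2^{i-1}),\qquad 0\le i<j.$$
The neurons involved switch only on $\frac12\mathbb Z$. We have $\phi_i\ge D_1$ where $\beta_i=0$, and $\phi_i\le0$ where $\beta_i=1$. Hence $u\beta_i=\rho(u-A\rho(\phi_i))$. ∎

Finally, a single neuron can change the carrier of a bit $\beta$, or compare a bit string $\boldsymbol\beta$ with a fixed string $\mathbf p$. For $0\le w\le u$,
$$w\beta=\rho(w-u+u\beta),\qquad u\,\mathbb 1[\boldsymbol\beta=\mathbf p]=\rho\big(u-u\operatorname{Ham}(\boldsymbol\beta,\mathbf p)\big). \tag{4}$$
Note that $u\operatorname{Ham}(\boldsymbol\beta,\mathbf p)$ is linear in $(u\boldsymbol\beta,u)$.

## III. Removal of Superfluous Linear Regions

Suppose that a function is close to a small network, and also close to a piecewise linear function with few regions but possibly enormous description length. This section shows that a single network then has both properties.

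We expand the given network in a hierarchical finite element basis [14] on a randomly shifted grid and soft-threshold the coefficients, as in wavelet denoising [15]. The thresholds depend on the scale, as in restricted nonlinear approximation [16]. The coefficients are far too numerous to be stored, so the new network recomputes the few it needs at each input. The outcome is governed by the functional
$$\omega(f,t)=\sup_{h\ne0}\int_{\Omega_h}\min\Big\{|\Delta_h^2f(x)|^2,\frac t{|h|}\Big\}\,dx,\qquad t>0,$$
a second-order relative of the functionals in [17].

For piecewise linear $g$, inequality (3) shows that $\Delta_h^2g$ vanishes on $\Omega_h$ outside a set of measure $2|h|\mathcal K(g)$. Together with $\|\Delta_h^2f\|_{L^2(\Omega_h)}\le4\|f\|$, this gives
$$\omega(g,t)\le2t\mathcal K(g),\qquad \omega(f_1,t)\le2\omega(f_2,t)+32\|f_1-f_2\|^2. \tag{5}$$

The hyperplanes $z_i\in\mathbb Z$ and $z_i-z_j\in\mathbb Z$ cut $\mathbb R^d$ into the simplices of the Kuhn triangulation. Its edges are the segments $[v,v+e]$ with $v\in\mathbb Z^d$ and $e\in\{0,1\}^d\setminus\{0\}$, and halving the mesh refines it. Its nodal basis function is
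$$\eta(z)=\rho\big(1-\max\{0,z_1,\dots,z_d\}+\min\{0,z_1,\dots,z_d\}\big).$$
The integer translates of $\eta$ sum to one, and $\int\eta=1$. This basis, split into sublattices, was used for network constructions in [6].

**Lemma III.1.** *Let $h=2^{-j}$ with $j\in\mathbb N_0$, let $V$ be a coset of $4h\mathbb Z^d$, and let $G\in\mathcal N_{d,1}$. On $\Omega$, the function $\sum_{v\in V}G(v)\eta((x-v)/h)$ is realized exactly by a network with*
$$\mathcal M\le C(\mathcal M(G)+(j+1)^2),\quad \mathcal L\le\mathcal L(G)+C(j+1),\quad \mathcal B\le C(2^j+\mathcal B(G)).$$

*Proof.* Take $o\in V\cap[-4h,0)^d$ and put $z=(x-o)/h$. The carrier $u(x)=\sum_{v\in V}\eta((x-v)/h)$ satisfies
$$u=\min\Big\{\eta\big((D_4(z_i+1)-1)_{i=1}^d\big),\ \rho(1-D_4(z_1)),\dots,\rho(1-D_4(z_d))\Big\}.$$
Indeed, both sides are $4$-periodic in each $z_i$ and vanish if some $D_4(z_i)\ge1$. On $[-1,1]^d$ both equal $\eta(z)$, because $\eta(z)\le1-|z_i|$ there.

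Put $y_i=z_i/4+1/2\in[0,2^{j+1}]$. If $u(x)>0$, then $D_1(y_i)\ge1/4$ for all $i$, and only the node $v=o+4h\lfloor y\rfloor$ contributes at $x$. Lemma II.3 with $A=4$ therefore yields $uv$. The desired function is $G^\circ(uv,u)$. ∎

**Theorem III.2.** *Let $\Phi\in\mathcal N_{d,1}$ and $t\in(0,1]$. Let $b\ge2$ be an integer such that $2^b$ bounds $1/t$, $\mathcal B(\Phi)$, $\sup_\Omega|\Phi|$, and the Lipschitz constant of $\Phi$. Then there is a network $\Psi$ with*
$$\mathcal M(\Psi)\le Cb(\mathcal M(\Phi)+b^2),\qquad \mathcal L(\Psi)\le Cb(\mathcal L(\Phi)+b),\qquad \mathcal B(\Psi)\le2,$$
*and*
$$\|\Phi-\Psi\|^2+t\,\mathcal K(\Psi)\le Cb^2\big(\omega(\Phi,t)+t\big). \tag{6}$$
*The constant $C$ depends on $d$ only.*

*Proof.* *Step 1: Cutoff.* Put
$$w(x)=2^{4b}\rho\big(\min_i\min\{x_i,1-x_i\}\big),\qquad F=\max\{-w,\min\{\Phi,w\}\}.$$
Then $F$ is a $2^{4b}$-Lipschitz network with $O(\mathcal M(\Phi)+1)$ weights that vanishes outside $\Omega$. In $\Omega$ it differs from $\Phi$ by at most $2^b$, on a set of measure at most $2d\,2^{-3b}$. So $\|F-\Phi\|^2\le2dt$, and by (5) it suffices to prove (6) with $F$ in place of $\Phi$.

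*Step 2: Expansion.* Let $\xi$ be uniform on $(-1,0)^d$. For $j\ge-1$, put $h_j=2^{-j}$ and $X_j=\xi+h_j\mathbb Z^d$, and let $I_jF$ be the interpolant of $F$ on the Kuhn triangulation with nodes $X_j$. Since $X_{-1}$ misses $\Omega$, we have $I_{-1}F=0$. For $J=5b$, the Lipschitz bound gives $\|F-I_JF\|^2\le dt$.

Each $v\in X_j\setminus X_{j-1}$ is the midpoint of an edge $[v-h_je,v+h_je]$ of the coarser triangulation, where $e\in\{0,1\}^d$ is the residue of $(v-\xi)/h_j$ modulo 2. Hence
$$I_JF=\sum_{j=0}^J\ \sum_{v\in X_j\setminus X_{j-1}}c_v\,\eta\Big(\frac{\cdot-v}{h_j}\Big),\qquad c_v=-\tfrac12\Delta^2_{h_je}F(v).$$
Define $\Psi$ by replacing each $c_v$ with $\rho(c_v-\theta_j)-\rho(-c_v-\theta_j)$, where $\theta_j=(t/h_j)^{1/2}$.

*Step 3: Error and regions.* Put
$$Z_j=h_j^d\sum_{v\in X_j\setminus X_{j-1}}\min\{c_v^2,\theta_j^2\}.$$
By Jensen's inequality, thresholding changes level $j$ by a function of squared norm at most $Z_j$. Each surviving coefficient adds at most $Ch_j^{d-1}$ to $\mathcal K(\Psi)$ and exactly $th_j^{d-1}$ to $Z_j$. Therefore
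$$\|I_JF-\Psi\|^2+t\,\mathcal K(\Psi)\le CJ\sum_{j=0}^JZ_j.$$
As $\xi$ is uniform modulo $h_j\mathbb Z^d$,
$$\mathbb E Z_j\le\sum_{e\ne0}\int_{\mathbb R^d}\min\{|\Delta^2_{h_je}F|^2,t/h_j\}\,dx.$$
The integral over $\Omega_{h_je}$ is at most $\sqrt d\,\omega(F,t)$. Elsewhere the integrand vanishes unless $[x-h_je,x+h_je]$ meets $\partial\Omega$, and by (3) such $x$ contribute at most $Ct$. So (6) holds for some $\xi$.

*Step 4: Realization.* Split $X_j\setminus X_{j-1}$ into at most $4^d$ cosets of $4h_j\mathbb Z^d$. On each coset $e$ is constant, so the thresholded coefficient is $G(v)$ for a network $G$ made of three copies of $F$ and $O(1)$ further neurons. Apply Lemma III.1 and add the resulting $O(b)$ networks. This realizes $\Psi$ on $\Omega$ with the stated connectivity, depth $L'\le\mathcal L(\Phi)+Cb$, and weights bounded by a power of two $Y\le2^{Cb}$.

Finally, divide each $A_i$ by $Y$ and each $b_i$ by $Y^i$. This divides the output by $Y^{L'}$. The factor is restored by $O(bL')$ layers $y\mapsto2\rho(y)-2\rho(-y)$, which use $O(bL')$ weights. ∎

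**Remark III.3.** Let $g$ be any continuous piecewise linear function with $\|\Phi-g\|\le\varepsilon\le1$, and take $t=\varepsilon^2/(1+\mathcal K(g))$. Then (5) and (6) give
$$\|\Phi-\Psi\|\le Cb\,\varepsilon,\qquad \mathcal K(\Psi)\le Cb^2(1+\mathcal K(g)).$$
Up to powers of $b$, the network $\Psi$ has the connectivity of $\Phi$ and the region density of the best such $g$.

## IV. Approximation of Function Classes with Few Linear Regions

Region counts have long been used to prove lower bounds on network size [4], [5], [18], [1, Sec. XI], and they yield embeddings of network approximation spaces into Besov spaces [19]. In the other direction, a piecewise linear function is realized by a network whose size is bounded in terms of its number of pieces [20]. These results do not identify the best rate when size and regions have separate budgets.

Let $\mathcal C\subseteq L^2(\Omega)$ be compact. Its *optimal exponent* $\gamma^*(\mathcal C)$ is the supremum of all $\gamma$ for which its metric entropy at scale $\varepsilon$ is $O(\varepsilon^{-1/\gamma})$. For a polynomial $\pi$, let $\mathcal N^\pi_M$ consist of the networks with $\mathcal M\le M$, $\mathcal L\le\pi(\log M)$, and $\mathcal B\le\pi(M)$.

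**Definition IV.1.** For $\mathcal S\in\{\mathcal K,\mathcal T\}$ and $\kappa>0$, let $\gamma_{\mathcal S}(\mathcal C,\kappa)$ be the supremum of all $\gamma\ge0$ such that, for some polynomial $\pi$,
$$\sup_{f\in\mathcal C}\ \inf\big\{\|f-\Phi\|:\Phi\in\mathcal N_M^\pi,\ \mathcal S(\Phi)\le M^\kappa\big\}=O(M^{-\gamma}).$$
Dropping the constraint on $\mathcal S$ defines the *effective best $M$-weight approximation rate* $\gamma^{*,\mathrm{eff}}_{\mathcal N}(\mathcal C)$.

We have $\gamma_{\mathcal T}\le\gamma_{\mathcal K}\le\gamma^{*,\mathrm{eff}}_{\mathcal N}\le\gamma^*$, the last inequality being [1, Thm. VI.4]. Kolmogorov–Donoho optimality means that $\gamma^*$ is attained.

Call a family of networks *effective* if its depth is polylogarithmic and its weight magnitude polynomial in $M$. To prove $\gamma_{\mathcal S}\ge\gamma$, it suffices to find effective networks with $\mathcal M=\tilde O(M)$, $\mathcal S=\tilde O(M^\kappa)$, and error $\tilde O(M^{-\gamma})$, uniformly over $\mathcal C$.

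**Definition IV.2.** A number $\alpha\ge0$ is *admissible* for $\mathcal C$ if
$$\sup_{f\in\mathcal C}\ \sup_{h\ne0}\ |h|^{-\alpha}\|\Delta_h^2f\|_{L^\tau(\Omega_h)}<\infty,\qquad\text{where }\frac1\tau=\alpha+\frac12.$$
The supremum of the admissible numbers is denoted by $\lambda(\mathcal C)$.

The relation between $\alpha$ and $\tau$ is the one in Petrushev's theorem on univariate free-knot splines (see [21]). Here it applies in every dimension.

**Theorem IV.3.** *For every compact $\mathcal C\subseteq L^2(\Omega)$ and every $\kappa>0$,*
$$\gamma_{\mathcal K}(\mathcal C,\kappa)=\min\{\gamma^{*,\mathrm{eff}}_{\mathcal N}(\mathcal C),\ \kappa\lambda(\mathcal C)\}.$$

*Proof.* Let $0<\gamma<\gamma_{\mathcal K}(\mathcal C,\kappa)$ and $f\in\mathcal C$. There are piecewise linear $g_j$, $j\ge0$, with $g_0=0$, $\|f-g_j\|\le C2^{-j\gamma}$, and $\mathcal K(g_j)\le2^{j\kappa}$. By (3), the function $\Delta_h^2(g_j-g_{j-1})$ vanishes on $\Omega_h$ outside a set of measure $4|h|2^{j\kappa}$. Hölder's inequality gives
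$$\|\Delta_h^2(g_j-g_{j-1})\|_{L^\tau(\Omega_h)}\le C|h|^\alpha2^{j(\kappa\alpha-\gamma)}.$$
Since $\|\cdot\|_{L^\tau}^{\min\{1,\tau\}}$ is subadditive, summing over $j$ shows that every $\alpha<\gamma/\kappa$ is admissible. Hence $\gamma\le\kappa\lambda(\mathcal C)$, which proves "$\le$".

Conversely, let $\gamma>0$ be smaller than the minimum, and choose an admissible $\alpha>\gamma/\kappa$. We have $\min\{y,y'\}\le y^{\tau/2}(y')^{1-\tau/2}$ for $y,y'\ge0$, and $1-\tau/2=\alpha\tau$. It follows that
$$\omega(f,t)\le Ct^{\alpha\tau}\qquad\text{for all }f\in\mathcal C.$$
Put $\varepsilon=M^{-\gamma}$ and $t=\varepsilon^{2+1/\alpha}$, so that $t^{\alpha\tau}=\varepsilon^2$. Choose $\Phi\in\mathcal N^\pi_M$ with $\|f-\Phi\|\le C\varepsilon$. By (5), $\omega(\Phi,t)\le C\varepsilon^2$.

The supremum and the Lipschitz constant of $\Phi$ are at most $(CM(1+\mathcal B(\Phi)))^{\mathcal L(\Phi)}$, so Theorem III.2 applies with $b=\tilde O(1)$. It yields effective networks with
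$$\mathcal M(\Psi)=\tilde O(M),\qquad\|f-\Psi\|=\tilde O(\varepsilon),\qquad\mathcal K(\Psi)=\tilde O(\varepsilon^2/t)=\tilde O(M^{\gamma/\alpha}).$$
As $\gamma/\alpha<\kappa$, the claim follows. ∎

A class that is optimally representable by neural networks therefore remains so exactly when $\kappa\lambda(\mathcal C)\ge\gamma^*(\mathcal C)$. Table 1 gives examples. The Fourier–Lebesgue ball $\mathcal F_p^s$, a periodic counterpart of the modulation space balls in [1], consists of the real functions with
$$\sum_{\zeta\in\mathbb Z^d}(1+|\zeta|)^{sp}|\hat f(\zeta)|^p\le1.$$
Cartoon functions are of the form $g(x)\mathbb 1[x_d>g_0(x_1,\dots,x_{d-1})]$, with $g$ and $g_0$ in unit balls of $C^s$.

| Function class | $\gamma^*$ | $\lambda$ | Optimal for $\kappa=1$ |
|---|---|---|---|
| Unit ball of $B^s_{p,q}(\Omega)$, $1\le p,q\le\infty$, $s>d(\frac1p-\frac12)_+$ | $\frac sd$ | $\sigma$ | iff $s\le2d$ |
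| $\mathcal F_p^s$, $1\le p\le2$, $s>0$ | $\frac sd+\frac1p-\frac12$ | $\sigma$ | iff $\frac sd+\frac1p-\frac12\le\sigma$ |
| Cartoon functions, $s\ge1$, $d\ge2$ | $\frac s{2(d-1)}$ | $\sigma$ | iff $s\le4(d-1)$ |
| Oscillatory textures of fixed frequency [1, Def. X.1] | $\infty$ | $2$ | never |

*Table 1: Optimal exponents and optimality under linear growth. Here $\sigma=\min\{s,2\}$.*

For the values of $\gamma^*$ and the equality $\gamma^{*,\mathrm{eff}}_{\mathcal N}=\gamma^*$, see [1], [18], [22].

To verify the values of $\lambda$, note that the first three classes contain $cn^{-s}\cos(2\pi nx_1)$ for all $n\in\mathbb N$. Taking $h=(1/(2n),0,\dots,0)$ gives $\lambda\le s$, and taking $n=1$ and $h\to0$ gives $\lambda\le2$. Now let $\alpha<\sigma$ be close to $\sigma$. For Besov balls we then have $\tau\le p$ and $\|\Delta_h^2f\|_{L^p}\le C|h|^\alpha$, so $\alpha$ is admissible. This covers $\mathcal F^s_p$, which is bounded in $B^s_{2,2}$. For cartoon functions, the jump adds only $O(|h|)$ to $\|\Delta_h^2f\|_{L^\tau}^\tau$, and $\alpha\tau<1$. Finally, the textures are uniformly smooth and not all affine.

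## V. Approximation with Few Switches

The networks of Section III may switch internally much more often than their output bends. We now count these switches as well. The constructions use three grids. Data are computed once per cube of a coarse grid, selected on an intermediate grid, and turned into a piecewise linear function on a fine grid. Only polylogarithmically many neurons switch at the finest scale.

Let $\mathcal Q_n$ be the set of the $n^d$ open cubes of side $1/n$ that tile $\Omega$. Let $\Pi_n^r$ be the orthogonal projection onto the functions that are polynomials of degree at most $r$ on each of them. On the unit ball of $B^s_{p,q}(\Omega)$, the following estimates are standard [21], [23]:
$$\|f-\Pi_n^{\lfloor s\rfloor}f\|_{L^p}\le Cn^{-s},\qquad\|f-\Pi_n^1f\|_{L^p}\le Cn^{-\sigma}\log(2n). \tag{7}$$

Fix $r$ and powers of two $m\le n\le k\le\Lambda$, with $\Lambda\ge2$, and put $\ell=\log\Lambda$. The cubes of $\mathcal Q_m$ are called *blocks* and those of $\mathcal Q_n$ *cells*. Each block contains $B=(n/m)^d$ cells, indexed by their position $\mathbf p$ in the block. The *address* of a cube is the string of binary digits of its lower corner.

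Let $P$ be a polynomial of degree at most $r$ on each cell, whose Taylor coefficients $c$ at the lower corner lie in $\Lambda^{-1}\mathbb Z\cap[-\Lambda,\Lambda)$. The *label* of the cell consists of the $O(\ell)$ binary digits of the integers $\Lambda c+\Lambda^2$.

A network $G$ *supplies* $P$ if for each $\mathbf p$ it has neurons, in a common layer, that output the label of the cell in position $\mathbf p$ of a block whenever the input is the address of that block. Let $\mathcal A(G)$ be $\mathcal L(G)$ plus the largest number of neurons that are active on one address. Note that $\mathcal A(G)\le\mathcal L(G)+\mathcal M(G)$.

**Proposition V.1.** *If $G$ supplies $P$, there is a network $\Phi$ that vanishes on $\partial\Omega$ and satisfies $\|\Phi-\Pi_k^1P\|\le1/\Lambda$, with*
$$\mathcal M(\Phi)\le C\ell^2(\mathcal M(G)+\mathcal L(G)+B),\qquad\mathcal L(\Phi)\le\mathcal L(G)+C\ell,$$
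$$\mathcal T(\Phi)\le C(\ell^2k+m\,\mathcal A(G)),\qquad\mathcal B(\Phi)\le\Lambda^C(1+\mathcal B(G)).$$
*On each relatively open face, of any dimension, of the grid of mesh $1/(2k)$ in $\overline\Omega$, the activation pattern takes at most $C$ values. In particular, $\mathcal R(\Phi)\le Ck^d$ and $\mathcal K(\Phi)\le Ck$. Here $C$ depends on $d$ and $r$ only.*

*Proof.* *Step 1: Carriers.* With $A\ge1$ to be chosen, define
$$u_j(x)=\min\{1,\,A\min_iD_{1/j}(x_i)\},\qquad j\in\{m,n,k\}.$$
Then $u_k\le u_n\le u_m$, and $u_j$ is positive exactly on the cubes of $\mathcal Q_j$. Put $t_i=D_2(kx_i)\in[0,1]$, $w_0=u_k$, and $w_i=\min\{u_k,t_i\}$ for $1\le i\le d$. Each $w_i$ is positive exactly on the cubes of $\mathcal Q_k$.

By Lemma II.3, we compute the addresses of the cubes containing $x$: in $\mathcal Q_m$ with carrier $u_m$, in $\mathcal Q_n$ with carrier $u_n$, and in $\mathcal Q_k$ with each carrier $w_i$. This takes $O(\ell)$ layers and $O(\ell^2)$ weights. Forwarding these signals costs $O(\ell)$ weights per layer.

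*Step 2: Labels.* Feed the block address to $G^\circ$. This yields all $B$ labels of the block, with carrier $u_m$. Every neuron of $G^\circ$ is active on a union of blocks, and a block has surface $2dm^{1-d}$. So this step has switching volume at most $2dm\,\mathcal A(G)$.

*Step 3: Selection.* Let $\chi_{\mathbf p}$ be the indicator of the union of all cells in position $\mathbf p$. The position is part of the cell address. When label $\mathbf p$ becomes available, we use (4) to compute $u_n\chi_{\mathbf p}$ and then $u_n\chi_{\mathbf p}\beta$ for each bit $\beta$ of that label. Running sums over $\mathbf p$ give the label of the cell containing $x$, with carrier $u_n$.

This step uses $O(\ell(B+\mathcal L(G)))$ weights. Apart from forwarding neurons, its neurons are active on unions of cells, and only $O(\ell)$ of them on any one cell. Their switching volume is therefore $O(\ell n)$.

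*Step 4: Evaluation.* On a cube of $\mathcal Q_k$ with lower corner $v$, we have $k(x_i-v_i)=\beta_i+(1-2\beta_i)t_i$, where $\beta_i$ is the parity of $kv_i$. Hence
$$\Pi_k^1P=h_0+\sum_{i=1}^dh_it_i$$
on this cube. Each $h_i$ is a fixed polynomial in $1/k$, the parities, the coefficients of $P$, and the offset of $v$ from the corner of its cell. These $O(1)$ arguments are bounded by $\Lambda$ and are affine in the label and the address.

Multiplication on $[-D,D]^2$ is approximated to within $\varepsilon$ with $O(\log(D/\varepsilon))$ weights and layers [1, Prop. III.3]. So there are networks $H_i$ with $O(\ell)$ weights and layers that approximate $h_i$ to within $1/(2(d+1)\Lambda)$. Change the carrier of the label to $w_i$ by (4), apply $H_i^\circ$, and add. The result is
$$\Phi=\sum_{i=0}^dw_iH_i,$$
which vanishes on $\partial\Omega$. Where $u_k=1$, it differs from $\Pi_k^1P$ by at most $1/(2\Lambda)$. The remaining set has measure at most $2dk/A$, and both functions are $O(\Lambda)$ there. The choice $A=C\Lambda^5$ gives the error bound.

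*Step 5: Patterns.* On a face of the grid of mesh $1/(2k)$, all addresses are constant, each carrier is either positive or zero throughout, and the folding neurons of Lemma II.3 do not switch. This fixes the states of all neurons except the $O(1)$ that form the minima in Step 1.

Each cube of this grid thus splits into at most $C$ convex sets of constant pattern. A convex subset of a box has surface at most that of the box, so these sets have total surface $O(k)$. In particular, the $O(\ell^2)$ neurons of Steps 1 and 4 that do not merely forward a signal have switching volume $O(k)$ each. Adding the costs of all steps completes the proof. ∎

**Remark V.2.** Suppose that a network outputs, on each block address, real Taylor coefficients $c\in[-\Lambda/2,\Lambda/2]$ for the $B$ cells. Altogether there are $Y=O(n^d)$ such values. Hence there is a $\theta\in[0,1)$ for which all numbers $\Lambda c+\Lambda^2+\theta$ have distance at least $1/(2Y)$ from $\mathbb Z$. Lemma II.3 with $u=1$ and $A=2Y$ extracts the digits of their integer parts exactly. We obtain a supplying network at the cost of $O(B\ell^2)$ weights and $O(\ell)$ layers, and each coefficient changes by at most $1/\Lambda$.

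From now on, $\Lambda$ is of the order of a sufficiently high power of $M$, so that $\ell=O(\log M)$.

### A. General function classes

Polynomial growth of the switching volume preserves every finite rate, as soon as the class has some smoothness in $L^2$.

**Theorem V.3.** *Let $\mathcal C\subseteq L^2(\Omega)$ be compact, with $\sup_{f\in\mathcal C}\|f-\Pi_n^0f\|=O(n^{-\alpha})$ for some $\alpha>0$. Then, for all $\kappa>1$,*
$$\gamma_{\mathcal T}(\mathcal C,\kappa)\ge\min\{\gamma^{*,\mathrm{eff}}_{\mathcal N}(\mathcal C),\ (\kappa-1)\alpha\}.$$

*Proof.* Let $\gamma>0$ be smaller than the minimum. Take $n\asymp M^{\gamma/\alpha}$ and $\Phi\in\mathcal N^\pi_M$ with $\|f-\Phi\|=O(M^{-\gamma})$. For $\xi$ uniform on $\Omega$, let $P_\xi$ equal $\Phi(v+\xi/n)$ on the cell with lower corner $v$. Then
$$\mathbb E\|P_\xi-\Pi_n^0f\|^2=\|\Phi-\Pi_n^0f\|^2=O(M^{-2\gamma}).$$
Fix a $\xi$ achieving this bound. The values of $P_\xi$ are $O(n^{d/2})$, and $v$ is linear in the address. Remark V.2 and Proposition V.1, with $r=0$ and $m=n=k$, give effective networks with error $O(M^{-\gamma})$, connectivity $\tilde O(M)$, and switching volume $\tilde O(nM)=\tilde O(M^\kappa)$. ∎

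### B. Besov balls

For the first two rows of Table 1, counting hidden switches does not lower the rate at all.

**Theorem V.4.** *Let $\mathcal C$ be the unit ball of $B^s_{p,q}(\Omega)$, with $1\le p,q\le\infty$ and $s>d(1/p-1/2)_+$. For all $\kappa\ge1$,*
$$\gamma_{\mathcal T}(\mathcal C,\kappa)=\gamma_{\mathcal K}(\mathcal C,\kappa)=\min\{s/d,\ 2\kappa\}.$$

*Proof.* Put $\gamma=\min\{s/d,2\kappa\}=\min\{s/d,\kappa\sigma\}$. By Theorem IV.3, only $\gamma_{\mathcal T}\ge\gamma$ needs proof, and we may assume $p\le2$. Let $r=\lfloor s\rfloor$ and $\delta=s-d(1/p-1/2)>0$.

Write $f=\sum_{j\ge0}f_j$, with $f_0=\Pi_1^rf$ and $f_j=(\Pi^r_{2^j}-\Pi^r_{2^{j-1}})f$. Let $P_{j,i}$, $1\le i\le2^{jd}$, be the restrictions of $f_j$ to the cubes of $\mathcal Q_{2^j}$, ordered by decreasing norm. By (7) and the equivalence of norms on polynomials, $\sum_i\|P_{j,i}\|^p\le C2^{-j\delta p}$. Consequently,
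$$\|f_j\|\le C2^{-j\delta},\qquad\|P_{j,i}\|\le C2^{-j\delta}i^{-1/p}\le Ci^{-s/d-1/2}\le Ci^{-\gamma-1/2}.$$
Keeping only the terms with $j\le C\log M$ and $i\le M$ causes an error of $\tilde O(M^{-\gamma})$.

Let $k_i$ be the least power of two with $k_i\ge(M/i)^{\gamma/2}$. Transplant a retained $P_{j,i}$ to $\Omega$, normalize it, round its coefficients, and apply Proposition V.1 with $m=n=1$ and $k=k_i$. The label is supplied by constant neurons. Transplant the resulting network back, clamping each of its inputs to $[0,1]$ by $y\mapsto\rho(y)-\rho(y-1)$. This network vanishes outside the cube of $P_{j,i}$, has $\tilde O(1)$ weights, and has error at most $Ck_i^{-2}\|P_{j,i}\|$.

A set of $O(k_i)$ axis-parallel hyperplanes cuts $\Omega$ into boxes, each of which is mapped affinely into a face of the grid in Proposition V.1. As in Step 5 above, the switching volume is therefore $\tilde O(k_i)$.

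The sum of these networks is effective and has $\tilde O(M)$ weights. Its switching volume is
$$\tilde O\Big(\sum_{i\le M}k_i\Big)=\tilde O(M+M^{\gamma/2})=\tilde O(M^\kappa).$$
On each level the supports are disjoint, so the squared error on that level is at most $C\sum_{i\le M}k_i^{-4}i^{-2\gamma-1}\le CM^{-2\gamma}\log M$. ∎

### C. Fourier–Lebesgue balls

Sinusoids are not localized, and emulating them one by one can produce too many switches. We instead compute their phases once per block and propagate them within the block by a fast Fourier transform.

**Theorem V.5.** *For $1\le p\le2$, $s>0$, and $\kappa\ge1$,*
$$\gamma_{\mathcal T}(\mathcal F^s_p,\kappa)=\gamma_{\mathcal K}(\mathcal F^s_p,\kappa)=\min\Big\{\frac sd+\frac1p-\frac12,\ \kappa\sigma\Big\}.$$

*Proof.* Let $\gamma$ be the minimum. Again only $\gamma_{\mathcal T}\ge\gamma$ needs proof. Put $\varepsilon=M^{-\gamma}$, $\beta=1/p-1/2$, and $N=\varepsilon^{-1/(s/d+\beta)}\le M$.

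*Step 1: Sparsification.* Split the Fourier series of $f$ into shells $K/2<\|\zeta\|_\infty\le K$, with $K=1,2,4,\dots$ and with $\zeta=0$ in the first shell. Discard the shells with $K>\varepsilon^{-1/s}$, at an error of $O(\varepsilon)$. In each remaining shell, keep the at most $S_K$ largest terms, where
$$S_K=\begin{cases}(2K+1)^d,&K\le N^{1/d},\\ \lceil(\varepsilon K^s)^{-1/\beta}\rceil,&N^{1/d}<K\le\varepsilon^{-1/s}.\end{cases}$$
The second case occurs only for $\beta>0$. There the $\ell^p$-bound shows that the omitted terms have norm at most $CK^{-s}S_K^{-\beta}=O(\varepsilon)$. In both cases,
$$S_K\le C\min\{M,K^d\},\qquad KS_K^{1-1/d}\le C\max\{N,\varepsilon^{-1/s}\}\le CM^\kappa. \tag{8}$$
For the second estimate, note that $KS_K^{1-1/d}$ is comparable to a monotone function of $K$ in each case, so it suffices to check the endpoints.

*Step 2: Grids.* Fix one of the $O(\log M)$ shells. Write $S=S_K$, and let $g$ be the real part of the retained sum. Fix $\delta>0$ and choose powers of two
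$$Q\asymp M^\delta,\qquad n=QK,\qquad m\asymp KS^{-1/d},\qquad k\asymp Q\varepsilon^{-1/\sigma},$$
with $1\le m\le n\le k$. Then $B=O(Q^dS)$ and $k=O(QM^\kappa)$.

On every cell, the Taylor polynomial of degree $r$ approximates $g$ to within $C\sqrt S\,Q^{-r-1}$. This is $O(\varepsilon)$ for a fixed $r=r(\delta)$. Moreover,
$$\|g-\Pi_k^1g\|\le Ck^{-2}K^{2-s}\le Ck^{-\sigma}=O(\varepsilon).$$

*Step 3: The supplying network.* Write $\mathrm e(y)=e^{2\pi iy}$ and $n'=n/m$. In the block with lower corner $v$, the Taylor coefficients of the cell in position $\mathbf p\in\{0,\dots,n'-1\}^d$ are real parts of sums
$$\sum_\zeta c_\zeta\,\mathrm e(\zeta\cdot v)\,\mathrm e(\zeta\cdot\mathbf p/n)$$
with at most $S$ terms and fixed, polynomially bounded $c_\zeta$. The phases $\mathrm e(\zeta\cdot v)$ are computed to any polynomial accuracy with $\tilde O(1)$ weights each [1, Cor. III.9].

Following the nonuniform Fourier transform of [24], write $\zeta=m(l_\zeta+\theta_\zeta)$ with $l_\zeta\in\mathbb Z^d$ and $\theta_\zeta\in[0,1)^d$. The sum becomes
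$$\sum_{\mu\in\mathbb N_0^d}\frac{(2\pi i\,\mathbf p/n')^\mu}{\mu!}\sum_\zeta c_\zeta\,\theta_\zeta^\mu\,\mathrm e(\zeta\cdot v)\,\mathrm e(l_\zeta\cdot\mathbf p/n').$$
Truncation to $|\mu|\le C\log M$ preserves any prescribed polynomial accuracy. After terms with equal $l_\zeta$ modulo $n'$ are collected, each inner sum is a discrete Fourier transform of size $B$. The fast Fourier transform evaluates it for all $\mathbf p$ by a linear network with $O(\log M)$ layers and $\tilde O(B)$ weights. Remark V.2 then gives an effective supplying network with $\tilde O(Q^dS)$ weights.

Apply Proposition V.1 and sum over the shells. By (8), the result is effective, has error $\tilde O(\varepsilon)$ and connectivity $\tilde O(M^{1+d\delta})$, and has switching volume $\tilde O(M^{\kappa+d\delta})$. Thus $\gamma_{\mathcal T}\ge\gamma/(1+d\delta)$, and $\delta$ was arbitrary. ∎

## VI. Approximation with Networks of Arbitrary Depth

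We now drop the restrictions on depth and weight magnitude. Bit extraction [25] then allows one weight to store many coefficients, which leads to the error $(ML)^{-s/d}$ up to logarithmic factors [6]–[9]. The matching lower bound comes from VC dimension [26]. To see how much of this gain survives a budget on regions, define
$$E(M,L,R,T)=\sup_{f\in\mathcal C}\ \inf\big\{\|f-\Phi\|:\mathcal M(\Phi)\le M,\ \mathcal L(\Phi)\le L,\ \mathcal R(\Phi)\le R,\ \mathcal T(\Phi)\le T\big\}.$$

**Theorem VI.1.** *Let $\mathcal C$ be the unit ball of $B^s_{p,q}(\Omega)$, with $s>0$, $2\le p\le\infty$, and $1\le q\le\infty$. There is a constant $C$ such that, for all $M\ge4$, $C\log M\le L\le M$, and $R,T\ge1$, the ratio of $E(M,L,R,T)$ to*
$$(ML)^{-s/d}+\min\{R^{1/d},T\}^{-\sigma}+\big(M^{1-1/d}\,T\big)^{-s/d}$$
*lies between $(\log M)^{-C}$ and $(\log M)^C$.*

The growth laws of [10], [11] correspond to $T=M$ and $R=M^d$. Under them, the best rate is
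$$\min\Big\{\frac sd,\,2\Big\}\quad\text{at polylogarithmic depth},\qquad\min\Big\{\Big(2-\frac1d\Big)\frac sd,\,2\Big\}\quad\text{at arbitrary depth}.$$
The doubled rate $2s/d$ requires $T\ge M^{1+1/d-o(1)}$. It is therefore incompatible with linear growth of the switching volume, for every $s$ and every $d$.

The exponent $1-1/d$ has a geometric explanation. Give each of $M$ blocks its own high-precision weights. A line crosses about $M^{1/d}$ blocks, so about $TM^{-1/d}$ bits can be unpacked anew at each crossing. This makes $M^{1-1/d}T$ bits accessible in total. We prove the upper bound here and show in Section VII that no network does better.

*Proof of the upper bound.* Let $P$ be $\Pi_n^{\lfloor s\rfloor}f$ with rounded coefficients; these coefficients are polynomially bounded in $n$. We construct a network $G$ that supplies $P$. Its first layer compares the input with each of the $m^d$ block addresses by (4), so exactly one of its neurons is active.

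Enumerate the cells of a block, and let $\beta_1,\dots,\beta_B$ be the values of a fixed label bit in these cells. For each label bit, the next layer outputs the number $w=\sum_{i=1}^B\beta_i4^{-i}$ belonging to the current block. As in [27], the first bit is
$$\beta_1=\rho\big(\rho(8w-1)-\rho(8w-2)\big),$$
and $4w-\beta_1$ encodes the remaining bits in the same way. Repeating this step $B$ times supplies all labels, with
$$\mathcal M(G)=O(\ell(m^d+B)),\qquad\mathcal L(G)=O(B),\qquad\mathcal A(G)=O(\ell B).$$
Proposition V.1 and (7) give a network with
$$\mathcal M\le C\ell^3(m^d+B),\quad\mathcal L\le C(B+\ell),\quad\mathcal R\le Ck^d,\quad\mathcal T\le C\ell^3(k+mB) \tag{9}$$
and error at most $C(n^{-s}+\ell k^{-\sigma}+1/\Lambda)$.

It remains to choose the grids. Put $Z=2C\ell^3$, with $C$ from (9), and
$$M'=M/Z,\qquad R'=R/Z,\qquad T'=T/Z,\qquad L'=\max\{1,L/Z\}.$$
If one of these numbers is below 1, the zero network proves the claim. Otherwise choose, in turn, the largest powers of two with
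$$k\le\min\{T',(R')^{1/d},M^{s+2}\},\qquad m\le\min\{k,(M')^{1/d}\},$$
$$m\le n\le k,\qquad(n/m)^d\le\min\{L',M',T'/m\}.$$
By (9), all four budgets are respected. Since $(s+2)\sigma\ge2s$, the term $k^{-\sigma}$ obeys the claimed bound. If $n=k$, then $n^{-s}\le k^{-\sigma}$. If $n<k$, the maximality of $m$ and $n$ gives
$$n^d\ge4^{-d}M'\min\{L',M',T'(M')^{-1/d}\}\ge4^{-d}Z^{-2}\min\{ML,\ M^{1-1/d}T\}.$$
So $n^{-s}$ obeys the claimed bound as well. ∎

## VII. Impossibility Results for Networks with Few Switches

We begin with the second term of Theorem VI.1, for which the argument is in the tradition of [5], [18].

**Lemma VII.1.** *In the setting of Theorem VI.1, $E(M,L,R,T)\ge c\min\{R^{1/d},T\}^{-\sigma}$.*

*Proof.* We claim that for each $h\in(0,1]$ there is an $f\in\mathcal C$ whose mean square distance from the affine functions is at least $ch^{2\sigma}$ on every segment of length $h$. For $s\ge2$, take $f=c|x|^2$. For $s<2$, take
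$$f=ch^s\phi(x/h),\qquad\phi(x)=\sum_{i=1}^d3^i\cos x_i.$$
If $\phi$ were affine on a segment with direction $u$, then, being analytic and bounded, it would be constant on the whole line. But if $i$ is the largest index with $u_i\ne0$, its amplitude at frequency $|u_i|$ on that line is at least $3^i-\sum_{j<i}3^j>0$. By periodicity and compactness, $\phi$ is uniformly far from affine on unit segments, which proves the claim.

Let $\mathcal T(\Phi)\le T$ and $h=1/(4T)$. By (3), the points $x$ for which $[x,x+(h,0,\dots,0)]$ lies in $\Omega$ and $\Phi$ is affine on it have measure at least $1-h-hT\ge1/2$. Averaging over these segments gives $\|f-\Phi\|^2\ge ch^{2\sigma}$.

Next let $\mathcal R(\Phi)\le R$ and $h=\frac12(2R)^{-1/d}$. The activation regions of diameter at most $2h$ have total measure at most $1/2$. Any other region $U$ contains points $y,y'$ at distance $2h$. For every $x\in(U+y)/2$, the segment $[x,x+(y'-y)/2]$ lies in $U$ by convexity. Averaging gives $\int_U|f-\Phi|^2\ge c2^{-d}|U|h^{2\sigma}$. Sum over $U$. ∎

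For the third term, recall that the bounds of [26], [28] allow for every activation pattern that could occur. Recording the actual patterns at all sample points would be too expensive. The next lemma shows that it suffices to record them at $M$ points. Its proof combines the polynomial description of networks in [28] with a standard argument on tight constraints from real algebraic geometry [29].

Fix an *architecture*, that is, the layer sizes and the positions of at most $M$ weights, with at most $M$ hidden neurons. For $\theta\in\mathbb R^M$, let $\Phi_\theta$ be the corresponding network and $\mathbf a_\theta(x)$ its pattern at $x$. Given a finite set $X$, a *witness* of $\theta$ is a set $\{(x,\mathbf a_\theta(x)):x\in X'\}$ with $X'\subseteq X$ and $|X'|\le M$.

**Lemma VII.2.** *If the elements of $\Theta\subseteq\mathbb R^M$ have $W$ distinct witnesses altogether, then there are at most $W(2M+2)^{3M}$ sign vectors $(\mathbb 1[\Phi_\theta(x)>0])_{x\in X}$ with $\theta\in\Theta$.*

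*Proof.* Regard the output as one more neuron. Consider a triple $\iota=(x,\nu,\mathbf a)$ consisting of a point of $X$, a neuron, and a pattern. Let $p_\iota(\theta)$ be the preactivation of $\nu$ at $x$ when every ReLU is replaced by multiplication with its entry of $\mathbf a$. This is a polynomial of degree at most $M+1$. It depends only on the entries of $\mathbf a$ in layers before $\nu$, and it equals the true preactivation if $\mathbf a=\mathbf a_\theta(x)$.

Let $\Theta_0\subseteq\Theta$ contain one representative of each sign vector. Choose $\delta>0$ so that all positive preactivations on $X$, for $\theta\in\Theta_0$, exceed $3\delta$. Choose thresholds $t_\iota\in(0,\delta)$ and $t'_\iota\in(2\delta,3\delta)$ so that no $M+1$ of the equations $p_\iota=t_\iota$ and $p_\iota=t'_\iota$ have a common solution. Almost every choice works, since a polynomial map $\mathbb R^M\to\mathbb R^{M+1}$ has an image of measure zero.

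For $\theta\in\Theta_0$, define $S_\theta\subseteq\mathbb R^M$ by one constraint for each $\iota=(x,\nu,\mathbf a_\theta(x))$. The constraint is $p_\iota\ge t'_\iota$ if $\nu$ is active at $x$ in $\Phi_\theta$, and $p_\iota\le t_\iota$ otherwise. Then $\theta\in S_\theta$.

The sets $S_\theta$ are pairwise disjoint. Indeed, two representatives differ in their output sign at some $x$. Consider an earliest neuron whose states at $x$ differ. The two associated polynomials coincide, and the two constraints on them contradict each other.

Now choose a point of $S_\theta$ whose set $I$ of tight constraints is maximal under inclusion. Then $|I|\le M$. Let $V_I$ be the solution set of these equations. The set $S_\theta\cap V_I$ is nonempty and closed in $V_I$. It is also open in $V_I$, because by maximality all other constraints are strict on it. Hence $S_\theta$ contains a connected component of $V_I$. By disjointness, $I$ and this component determine $\theta$.

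The set $I$ is specified by a witness together with at most $M$ choices of one of its points, a neuron, and a type of threshold. This leaves at most $W(2M+2)^{2M}$ possibilities. By Milnor's theorem [30], a real algebraic subset of $\mathbb R^M$ defined by polynomials of degree at most $D$ has at most $D(2D-1)^{M-1}$ components. Thus $V_I$ has at most $(2M+2)^M$ components, and the claim follows. ∎

A small switching volume forces nearby points to have similar patterns on average, so that there are few witnesses. This gives the new capacity bound. Fix $\psi\in C_c^\infty(\Omega)$ with $\psi=1$ on $[1/4,3/4]^d$. For $N=n^d$ and $y\in\{\pm1\}^N$, put
$$f_y(x)=\sum_{j\in\{0,\dots,n-1\}^d}y_j\,\psi(nx-j).$$

**Proposition VII.3.** *There are constants $c_0,C>0$, depending on $d$ only, with the following property. Let $M\ge2$ and $T\ge1$. Suppose that every $f_y$ is within $L^2$-distance $c_0$ of a network $\Phi_y$ with $\mathcal M\le M$, $\mathcal L\le L$, and $\mathcal T\le T$. Then*
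$$N\le C\min\{ML\log M,\ M+M^{1-1/d}T\}\,\log(MN).$$

*Proof.* *Step 1: Sample points and anchors.* Put $m=\lceil M^{1/d}\rceil$. Draw $\xi$ uniformly from $[1/4,3/4]^d$ and, independently, $\xi'$ uniformly from $\Omega$. The sample points are $x_j=(j+\xi)/n$. The anchors are the $m^d$ points $(l+\xi')/m$ with $l\in\{0,\dots,m-1\}^d$. Let $v(x)=(\lfloor mx\rfloor+\xi')/m$.

Fix $y$, and let $H(x,x')$ be the Hamming distance between the patterns of $\Phi_y$ at $x$ and $x'$. Applying (3) to each neuron gives
$$\int_{\Omega\cap(\Omega-h)}H(x,x+h)\,dx\le|h|\,T. \tag{10}$$
Let $Y_1$ count the indices $j$ with $y_j\Phi_y(x_j)\le0$. Let $Y_2=\sum_jH(x_j,v(x_j))$, and let $Y_3$ be the sum of $H$ over all pairs of anchors that are adjacent in their grid.

The sample points have densities bounded by $2^dN$, on disjoint sets on which $|f_y|=1$. Together with (10), this gives
$$\mathbb EY_1\le2^dNc_0^2,\qquad\mathbb EY_3\le dm^{d-1}T,$$
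$$\mathbb EY_2\le2^dNm^d\int_{[-1/m,1/m]^d}|h|\,T\,dh\le\frac{CNT}m.$$
By Markov's inequality, with probability at least $1/2$ no $Y_i$ exceeds six times its bound. We can therefore fix $\xi$ and $\xi'$ so that this holds for at least $2^{N-1}$ vectors $y$. Call these vectors *good*.

*Step 2: Discarding exceptional points.* Choose $c_0$ with $6\cdot2^dc_0^2\le1/32$. For a good $y$, all but $N/32$ of the sample points satisfy $H(x_j,v(x_j))\le CT/m$. Hence there is a set $X$ of all but at most $N/16$ sample points on which
$$y_j\Phi_y(x_j)>0\qquad\text{and}\qquad H(x_j,v(x_j))\le CT/m. \tag{11}$$
The binary entropy of $1/16$ is less than $0.34$. So there are at most $2^{N/2}$ possibilities for $X$ together with the entries of $y$ outside $X$. There are also at most $2^{CM\log M}$ architectures. Fix all these data, and let $\Theta$ be the set of weight vectors of the networks $\Phi_y$, with $y$ good, that match them. By (11), distinct such $y$ give distinct sign vectors on $X$.

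*Step 3: Counting witnesses.* First specify the patterns at all anchors. It suffices to give one pattern and to list which neurons change along which edges of a fixed spanning tree of the anchor grid. By the bound on $Y_3$, there are at most
$$2^M(Mm^d+1)^{6dm^{d-1}T}$$
possibilities. Next choose the points of the witness, in at most $(N+1)^M$ ways. By (11), the pattern at each of them differs from that at its anchor in at most $CT/m$ places, which leaves at most $(M+1)^{CMT/m}$ possibilities. Altogether,
$$\log W\le C\big(M+M^{1-1/d}T\big)\log(MN).$$
Lemma VII.2 now gives
$$2^{N-1}\le2^{N/2}\cdot2^{CM\log M}\cdot W(2M+2)^{3M},$$
which proves the bound involving $T$.

For the other bound, a fixed architecture with $M$ weights and depth $L$ has VC dimension $O(ML\log M)$ [26]. By Sauer's lemma, the factor $W(2M+2)^{3M}$ may be replaced by $(N+1)^{CML\log M}$. ∎

*Proof of the lower bound in Theorem VI.1.* Choose the least $n$ with
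$$n^d\ge C_1\min\{ML,\ M+M^{1-1/d}T\}\,(\log M)^2.$$
The minimum is at most $M^2$. So for a large enough constant $C_1$, the conclusion of Proposition VII.3 fails, and some $f_y$ has distance at least $c_0$ from all networks within the budgets.

The derivatives of $n^{-s}f_y$ of order $i$ are $O(n^{i-s})$. Hence these functions are uniformly bounded in $B^s_{\infty,1}(\Omega)$, and $cn^{-s}f_y\in\mathcal C$. Rescaling the output layer changes none of the four complexity measures. It follows that
$$E(M,L,R,T)\ge c(\log M)^{-2s/d}\Big((ML)^{-s/d}+\big(M+M^{1-1/d}T\big)^{-s/d}\Big).$$
If $T\ge M^{1/d}$, the last term is comparable to $(M^{1-1/d}T)^{-s/d}$. If $T<M^{1/d}$, then $(M^{1-1/d}T)^{-s/d}\le T^{-s}\le T^{-\sigma}$. In both cases, Lemma VII.1 completes the proof. ∎
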